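# Forecast horizons in the competitive uncapacitated lot-sizing game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the lot-sizing game of Carvalho, Pedroso, Telha and Van Vyve, producers with set-up costs meet in a sequence of Cournot markets and fix their whole plans at the outset. We ask how much of the future they need to know. For a monopolist, no bounded forecast is enough in general. We show that competition changes the answer.

Assume that set-up costs and net one-period holding costs are at least 1, unit margins are at most $L$, and demand slopes lie in $[1/\beta,1]$. Assume also that in every period two producers could enter against the monopoly price and pay for a set-up, with a fixed margin to spare. Then a rolling-horizon rule that looks $O(L^2\log(\beta L))$ periods ahead yields an *exact* pure (open-loop) Nash equilibrium of the undiscounted game, for any number of players and periods. For large $L$ and $\beta\ge L$, this look-ahead is optimal up to a constant factor. Without the entry assumption, no bound holds. Under the same assumptions, an equilibrium can be found in pseudo-polynomial time when all data are known, but no equilibrium rule has both pseudo-polynomial look-ahead and pseudo-polynomial running time unless NP = RP.

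**Keywords:** Cournot competition; Lot-sizing problem; Forecast horizon; Nash equilibria; Potential game.

## 1 Introduction

**Forecast horizons.** Production is planned on a rolling basis: a firm looks some periods ahead, implements its first decision, and plans again. The look-ahead is a *forecast horizon* if no later data can make that decision wrong. Such horizons have been sought since Wagner and Whitin [15]. With set-up costs they may fail to exist, because the timing of the last lot can determine the timing of all earlier ones.

**The lot-sizing game.** Carvalho *et al.* [3], following Pedroso and Smeers [11], study the uncapacitated lot-sizing game (ULSG), in which such firms sell in a common Cournot market in each period. They prove that a pure Nash equilibrium (pNE) exists. Their players know all data and commit to all decisions before the first period, and both papers point to decisions taken period by period as the natural next step. Can firms with a bounded forecast play an exact equilibrium of the whole game? This seems harder than the single-firm problem, since each plan must turn out to be exactly optimal over the entire horizon.

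**The role of competition.** Our starting point is a feature of the single-period analysis in [3]. A firm with unit cost $C$ and set-up cost $F$, facing demand slope $b$, stays in the market at any price above $C+\sqrt{bF}$. It enters only at a price above $C+2\sqrt{bF}$. When rivals are present, their quantities have adapted to the firm's current plan, and this protects that plan. We show that the protection accumulates along a deviation that spans many periods. It is then large enough to pay for ignoring the distant future. In particular, when every market is sufficiently shared, a profile that nearly maximizes a suitably *discounted* potential from each period onwards is an exact equilibrium of the *undiscounted* game.

**Contributions and organization of the paper.** Section 2 discusses earlier work. Section 3 states our assumptions: strictly non-speculative costs, bounds $L$ and $\beta$ on the data, and an entry condition that defines *thick* instances. Section 4 quantifies the protection described above.

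Section 5 proves the main result: on thick instances, look-ahead $O(L^2\log(\beta L))$ gives an exact pNE. On other instances within the same bounds, the rule gives a pNE whenever its outcome has two sellers with margin at least $1/2$ in every period. We also show that a tâtonnement process stops within $16\beta L^3T$ steps on thick instances with $T$ periods.

Section 6 gives the limits. Without thickness no look-ahead suffices. With it, look-ahead $\Omega(L^2\log\beta)$ is needed for four players, and the maximizer of the potential still has no forecast horizon. Moreover, look-ahead and running time cannot both be polynomial in $L$, $\beta$ and the number of players unless NP = RP. Section 7 treats uncertain data, and Section 8 concludes.

## 2 Literature Review

Forecast horizons for a single firm are surveyed by Chand, Hsu and Sethi [4]. Chand, Sethi and Proth [5] prove that they exist in the undiscounted lot-sizing model when the data are constant over sufficiently many initial periods. Federgruen and Tzur [6] detect minimal horizons when they occur. Alden and Smith [1] bound the loss of rolling-horizon procedures, and our Lemma 4 is the standard discounted estimate of that kind.

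For games, Garcia [7] obtains forecast horizons from discounted payoffs and monotone equilibria. Neither is assumed here. Receding-horizon games with continuous decisions have been applied to supply chains by Hall *et al.* [8]. The resulting play need not be an equilibrium of the long game, and a player's regret can be unbounded [16]. We know of no earlier result in which competition creates a uniform forecast horizon that a single firm lacks.

Pedroso and Smeers [11] compute equilibria of the lot-sizing game by tâtonnement, and they illustrate the difficulty of playing without information about future moves. Carvalho *et al.* [3] give a potential function in the sense of Monderer and Shapley [10], which we use throughout. They solve in polynomial time the cases with one period, with no set-up costs, and with only set-up costs. They leave open the number of tâtonnement steps. Carvalho, Lodi and Pedroso [2] apply general algorithms for integer programming games to the model, again with all data known.

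Our lower bounds use threshold networks with graded weights, a standard tool in the complexity of local search (Schäffer and Yannakakis [12]). The idea of locking a verified solution appears in Skopalik and Vöcking [13].

## 3 Preliminaries

**The game model.** We use the ULSG with inventory costs [3, Section 8.1]. There are $m$ players and $T$ periods. Player $p$ chooses set-ups $y^p_t\in\{0,1\}$ and non-negative production $x^p_t$, inventory $h^p_t$ and sales $q^p_t$. She maximizes

$$\sum_{t=1}^T\Big[\Big(a_t-b_t\sum_i q^i_t\Big)^+q^p_t-F^p_ty^p_t-C^p_tx^p_t-H^p_th^p_t\Big]\tag{1}$$

subject to $x^p_t+h^p_{t-1}=h^p_t+q^p_t$, $h^p_0=h^p_T=0$, and $x^p_t=0$ whenever $y^p_t=0$. Here $\alpha^+=\max(\alpha,0)$, the holding costs $H^p_t$ are non-negative, and all other data are positive. A pNE is a profile in which each player's strategy is optimal against the sales of the others. We write $w_t=1/b_t$.

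**The instances.** For an integer $L\ge2$ and a real $\beta\ge1$, the class $\mathcal C(L,\beta)$ consists of the instances that satisfy, for all $p$ and $t$:

- **(A1)** $C^p_t+H^p_t\ge C^p_{t+1}+1$ if $t<T$;
- **(A2)** $a_t\le C^p_t+L$;
- **(A3)** $F^p_t\ge1$ and $1\le w_t\le\beta$.

Assumption (A1) is the strict form of the usual non-speculative (Wagner–Whitin) condition. Every instance with $C^p_t+H^p_t>C^p_{t+1}$ lies in some $\mathcal C(L,\beta)$ after a change of the price and quantity units. Players may differ, the data may vary arbitrarily within these bounds, and no cost is bounded from above.

Player $p$ is *viable* in period $t$ if

$$C^p_t+2\sqrt{b_tF^p_t}+2\ \le\ \tfrac12\Big(a_t+\min_iC^i_t\Big).\tag{2}$$

The right-hand side is the monopoly price of the cheapest producer. Thus (2) is the entry condition of [3] at that price, with a slack of 2. An instance is *thick* if every period has at least two viable players, not necessarily the same ones throughout.

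**Rules.** A *rule* for a set of instances assigns a feasible profile to each of them. It has *look-ahead* $\tau$ if all decisions of period $t$ are a function of the data of periods $1,\dots,\min(t+\tau,T)$ only. In particular, the rule learns $T$ only when the end is in view. An *equilibrium rule* always returns a pNE. Its look-ahead is therefore a forecast horizon for the whole set.

## 4 Basic Properties

In this section and the next, the instance belongs to $\mathcal C(L,\beta)$.

A *plan* is a vector $z\in\{0,1\}^T$ of set-ups, and a *set-up profile* $y$ consists of one plan per player. A set-up in period $s$ *serves* period $t$ if it is the last set-up of the plan with $s\le t$. The *delivered cost* of player $p$ in period $t$ is then

$$K^p(s,t)=C^p_s+H^p_s+\dots+H^p_{t-1}.$$

Before her first set-up it is $\infty$. By (A1),

$$K^p(s,t)\ge K^p(s',t)+(s'-s)\qquad\text{for }s\le s'\le t.\tag{3}$$

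So it is cheapest to supply each period from the set-up that serves it. By (A2), stock of age $L$ or more costs at least $a_t$.

We measure sales by $u^p=b_tq^p_t$. For delivered costs $c=(c^1,\dots,c^m)$, the contribution of market $t$ to the potential of [3] is

$$\varphi_t(u;c)=w_t\Big[\sum_p(a_t-c^p)u^p-\tfrac12\Big(\sum_pu^p\Big)^2-\tfrac12\sum_p(u^p)^2\Big],\tag{4}$$

where a player with $c^p=\infty$ has $u^p=0$ and contributes nothing. Let $\psi_t(c)=\max_{u\ge0}\varphi_t(u;c)$. This value is non-increasing in each $c^p$, and (A2) gives $0\le\psi_t\le\beta L^2/2$.

Since $\varphi_t$ is strictly concave, its maximizer is the unique solution of

$$u^p=v^p_t(c^p)\ \text{ for all }p,\qquad\text{where}\quad v^p_t(c)=\tfrac12(a_t-R^p_t-c)^+,\quad R^p_t=\sum_{i\ne p}u^i.\tag{5}$$

For a seller, $u^p$ equals the price minus her delivered cost, so we also call it her *margin*. The *completion* of a set-up profile $y$ has these sales in every period, each supplied from the set-up that serves it.

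Fix $y$, its completion and a player $p$. For any plan $z$, let $v_t(z)$ be the value of $v^p_t$ at the delivered cost of $z$, with the rivals' sales held fixed. Put $v_t=v_t(y^p)$. Then $0\le v_t(z)\le L/2$, and $v_t(z)$ depends only on $z_{t-L+1},\dots,z_t$. A set-up of $z$ *earns* the sum of $w_tv_t(z)^2$ over the periods it serves. The *gain* of $z$ is

$$\Gamma(z)=\sum_t\Big[w_t\big(v_t(z)^2-v_t^2\big)-F^p_t(z_t-y^p_t)\Big].\tag{6}$$

The following restates the description of equilibria in [3, Section 4].

**Proposition 1** *The pNE are exactly the completions of the set-up profiles at which no player has a plan with positive gain.*

*Proof.* Fix a player's plan and her rivals' sales. By (3), her problem separates over the periods. With delivered cost $c>0$, her profit in period $t$ is $w_t[(a_t-R^p_t-u)^+u-cu]$. It has the unique maximizer $u=v^p_t(c)$ and the maximum $w_tv^p_t(c)^2$. Hence every pNE satisfies (5), and (6) is the largest change in utility attainable with plan $z$. □

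Period $t$ is *contested* under $y$ if $R^p_t\ge1/2$ for every player $p$. This holds, for instance, when two players sell with margin at least $1/2$. In a contested period, a deviation raises the potential by more than it raises the deviator's profit. The excess is measured by the increasing function

$$\chi(d)=\tfrac14\,d\min(d,1),\qquad d\ge0.$$

**Lemma 1** *Replace the delivered cost of player $p$ in period $t$ by $c'$, and let $v'=v^p_t(c')$. Then $\psi_t$ changes by at least $w_t(v'^2-v_t^2)$. If period $t$ is contested under $y$, it changes by at least*

$$w_t\big(v'^2-v_t^2+\chi(|v'-v_t|)\big).$$

*Proof.* With the rivals' sales fixed, (4) is a constant plus $w_t[(a_t-R^p_t-c^p)u^p-(u^p)^2]$. So replacing $(c^p,v_t)$ by $(c',v')$ changes $\varphi_t$ by $w_t(v'^2-v_t^2)$. This proves the first claim.

For a rival with $u^i>0$, the partial derivative of $\varphi_t$ was zero before this replacement, and it is $-w_t(v'-v_t)$ afterwards. Let $d=|v'-v_t|$, and let $\zeta$ have the sign of $v'-v_t$ and absolute value $\min(d,1)/2$. Subtract $\zeta_i=\zeta u^i/R^p_t$ from each rival's $u^i$. The results are non-negative because $|\zeta|\le1/2\le R^p_t$. The further change in $\varphi_t$ is

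$$w_t\Big[|\zeta|d-\tfrac12\zeta^2-\tfrac12\sum_{i\ne p}\zeta_i^2\Big]\ \ge\ w_t\big(|\zeta|d-\zeta^2\big)\ \ge\ \tfrac12w_t|\zeta|d=w_t\chi(d).\qquad\square$$

For a plan $z$, put

$$d_t=|v_t(z)-v_t|,\qquad X(z)=\sum_tw_t\chi(d_t).$$

This total excess grows with the number of set-ups changed.

**Lemma 2** *Let $z$ and $y^p$ differ in $N$ periods. Suppose that each set-up belonging to exactly one of these plans earns at least $1/2$ in that plan. Then $X(z)\ge N/(32L)$.*

*Proof.* Such a set-up sells in at most $L$ periods. Hence it serves a period $t$ in which its margin $v$ satisfies $w_tv^2\ge1/(2L)$. The other plan serves $t$ from a different set-up or from none. By (3), the two delivered costs differ by at least 1, so $d_t\ge\min(v,1/2)$. Therefore

$$w_t\chi(d_t)\ge\tfrac14w_t\min(v,\tfrac12)^2\ge\frac1{16L}.$$

Each period is chosen by at most two set-ups, one from each plan. □

Write $\psi_t(y)$ for the value of $\psi_t$ at the delivered costs of $y$. For a factor $\gamma\in(0,1]$, define

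$$\pi_t(y)=\psi_t(y)-\sum_pF^p_ty^p_t,\qquad\Psi(y)=\sum_{t=1}^T\pi_t(y),\qquad\Psi_r(y)=\sum_{t=r}^T\gamma^{t-r}\pi_t(y).\tag{7}$$

Thus $\Psi$ is the potential of the completion, and $\Psi_r$ is its discounted part from period $r$ onwards.

**Lemma 3** *In each of the following cases, some player can change her set-up decision in period $s$ so that both her gain and the increase of $\Psi_s$ exceed $1/2$:*

*(a) some set-up of $y$ in period $s$ earns less than $1/2$;*

*(b) period $s$ has two viable players and is not contested under $y$.*

*Proof.* (a) Delete the set-up. This saves at least 1 in period $s$. In each period that it served, the player's profit falls by at most $w_tv_t^2$, and by Lemma 1 so does $\psi_t$. Nothing else changes.

(b) Let $R^j_s<1/2$, let $\underline C=\min_iC^i_s$, and let $P^*=(a_s+\underline C)/2$. By (2), $a_s\ge\underline C+4$. Hence (5) gives $u^j\le(a_s-R^j_s-\underline C)/2$, and the price $a_s-R^j_s-u^j$ exceeds $P^*-1/4$.

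Take a viable player $p\ne j$. Then $u^p\le R^j_s<1/2$, and $a_s-R^p_s$ is at least the price. By (2),

$$v^p_s(C^p_s)\ge\sqrt{b_sF^p_s}+\tfrac78>u^p.$$

So she has no set-up in period $s$. Adding one raises her profit in that period, net of $F^p_s$, by at least $w_s(49/64-1/4)>1/2$. By Lemma 1, $\pi_s$ rises by at least as much. Her later delivered costs do not increase, so neither her later profits nor the later terms $\pi_t$ decrease. □

## 5 Existence and Computation of Forecast Horizons

From now on, let

$$\rho=\frac1{16L^2},\qquad\gamma=1-\rho,\qquad\varepsilon=\frac1{128L},\qquad W=\big\lceil16L^2\ln(2^{14}\beta L^7)\big\rceil.$$

Algorithm 5.0.1 maximizes the discounted potential over a rolling window of $W$ periods. The discount belongs to the algorithm only, and the players' utilities remain (1).

**Algorithm 5.0.1**

**Require:** An instance in $\mathcal C(L,\beta)$, revealed period by period.
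**Ensure:** A feasible profile of strategies.

1. **for** $r=1,\dots,T$ **do**
2. &emsp;Keeping the set-ups before period $r$ fixed, choose the set-ups of all players in periods $r,\dots,r'=\min(r+W-1,T)$ to maximize $\sum_{t=r}^{r'}\gamma^{t-r}\pi_t$. Break ties lexicographically.
3. &emsp;Fix the set-ups of period $r$.
4. **end for**
5. **return** the completion of the resulting set-up profile.

Call a set-up profile $y$ *near-optimal* if

$$\Psi_r(y')\le\Psi_r(y)+\varepsilon\quad\text{for every }r\text{ and every }y'\text{ that agrees with }y\text{ before period }r.\tag{8}$$

**Lemma 4** *The set-up profile $y$ built by Algorithm 5.0.1 is near-optimal.*

*Proof.* Let $V_r$ be the maximum of $\Psi_r$ over the profiles that agree with $y$ before period $r$, and let $V_{T+1}=0$. For any profile, the periods beyond the window contribute at most $\eta=\gamma^W\beta L^2/(2\rho)$ to $\Psi_r$. Their contribution is non-negative if they contain no set-up.

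Hence the solution of step 2, extended without further set-ups, has value at least $V_r-\eta$. It agrees with $y$ up to and including period $r$, so $V_r-\eta\le\pi_r(y)+\gamma V_{r+1}$. Iterating gives

$$V_r-\Psi_r(y)\le\eta/\rho=128\beta L^6\gamma^W\le\varepsilon.\qquad\square$$

The next proposition is the central step. To rule out a deviation, we apply (8) to each of its tails and add the resulting inequalities with weights that undo the discount. Cutting the deviation into tails has a cost, and the excess in Lemma 1 pays for it.

**Proposition 2** *If $y$ is near-optimal and every period is contested under $y$, then its completion is a pNE.*

*Proof.* Suppose that some player $p$ has a plan with positive gain. Choose such a plan $z$ that differs from $y^p$ in as few periods as possible, say $r_1<\dots<r_N$. Write $X=X(z)$.

*Step 1: the shape of the deviation.* Suppose that $r_{j+1}-r_j\ge L$ for some $j$. Then no $v_t(z)$ depends on changes from both sides of this gap. So $\Gamma(z)$ is the sum of the gains of two smaller deviations, which contradicts minimality. Hence the interval

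$$I=[r_1,\ \min(r_N+L-1,T)]$$

contains at most $NL$ periods. Outside $I$ we have $z_t=y^p_t$ and $v_t(z)=v_t$.

Every set-up of $y^p$ earns at least $1/2$, by Lemma 3(a) and (8). Every set-up of $z$ that is not in $y^p$ earns more than its cost, since otherwise deleting it would give a smaller deviation with positive gain. Lemma 2 therefore gives

$$X\ge N/(32L).\tag{9}$$

*Step 2: undoing the discount.* Define

$$f_t(x)=x^2-v_t^2+\chi(|x-v_t|),\qquad e_t=w_tf_t(v_t(z))-F^p_t(z_t-y^p_t),\qquad S_r=\sum_{t\ge r}\gamma^{t-r}e_t.$$

We have $e_t=0$ outside $I$, and $e_r=S_r-\gamma S_{r+1}$. Summing over $I$ gives

$$\Gamma(z)+X=\sum_{r\in I}e_r=S_{r_1}+\rho\sum_{r\in I,\ r>r_1}S_r.\tag{10}$$

*Step 3: the tails.* Let $z^r$ be the plan that follows $y^p$ before period $r$ and follows $z$ from period $r$ onwards. For $t\ge r$, put

$$x_{r,t}=\min\big(v_t(z^r),v_t(z)\big),\qquad\lambda_{r,t}=\big(f_t(v_t(z))-f_t(x_{r,t})\big)^+.$$

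Apply Lemma 1 to the larger of the delivered costs of $z^r$ and $z$. Since $\psi_t$ is non-increasing in costs,

$$\psi_t(z^r,y^{-p})-\psi_t(y)\ge w_tf_t(x_{r,t}),$$

where $y^{-p}$ denotes the rivals' plans. Condition (8) for the profile $(z^r,y^{-p})$ now yields

$$S_r\le\varepsilon+\sum_{t\ge r}w_t\lambda_{r,t}.\tag{11}$$

As $z^{r_1}=z$, this gives $S_{r_1}\le\varepsilon$.

*Step 4: the cost of cutting.* We claim that, for every $t$,

$$\sum_{r\le t}\lambda_{r,t}\le8L^2\chi(d_t).\tag{12}$$

Write $v'=v_t(z)$. A term $\lambda_{r,t}$ vanishes unless $v_t(z^r)<v'$, so we may assume $v'>0$. Then $z$ serves $t$ from a period $s$ with $t-s<L$. If $z^r$ has a set-up in $[s,t]$, then $v_t(z^r)\ge v'$. So a cut $r$ contributes only if $s<r\le t$ and $y^p$ has no set-up in $[s,r-1]$. There are two cases.

- *The plan $y^p$ has no set-up in $[s,t]$.* For each contributing cut, $z^r$ and $y^p$ have the same delivered cost in period $t$, so $x_{r,t}=v_t$. By (3), $d_t=v'-v_t\ge\min(v',1/2)$. Since $v'\le L/2$, we get $v'\le L\min(d_t,1)$. Hence
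$$\lambda_{r,t}=v'^2-v_t^2+\chi(d_t)\le2v'd_t+\chi(d_t)\le(8L+1)\chi(d_t).$$
At most $L-1$ cuts contribute, and $(L-1)(8L+1)\le8L^2$.

- *The first set-up of $y^p$ in $[s,t]$ is in period $s+k$.* At most $k$ cuts contribute, so assume $k\ge1$. By (3), $v_t\ge v'+k/2$, and thus $\chi(d_t)\ge k/16$. Since $x_{r,t}\le v'\le v_t$, we have $\chi(v_t-x_{r,t})\ge\chi(v_t-v')$. Hence $\lambda_{r,t}\le v'^2\le L^2/4$. The sum is at most $kL^2/4\le4L^2\chi(d_t)$.

This proves (12).

*Step 5: conclusion.* Substituting (11) and (12) into (10), and then using (9), gives

$$\Gamma(z)+X\ \le\ \varepsilon(1+\rho NL)+8L^2\rho X\ \le\ \frac N{64L}+\frac X2\ \le\ X.$$

So $\Gamma(z)\le0$, a contradiction. Proposition 1 completes the proof. □

**Theorem 1** *On $\mathcal C(L,\beta)$, Algorithm 5.0.1 is a rule with look-ahead*

$$W+L=O\big(L^2\log(\beta L)\big),$$

*independent of $m$ and $T$. It returns an exact pNE on every thick instance and, more generally, whenever every period is contested under its output. It uses $W(2L+2)^m\,m^{O(1)}$ arithmetic operations per period.*

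*Proof.* The set-up profile is near-optimal by Lemma 4. On a thick instance every period is then contested, by Lemma 3(b) and $\varepsilon<1/2$. Proposition 2 gives both equilibrium statements.

The set-ups and sales of period $r$ depend on the data up to period $r+W-1$. Production and inventory in period $t$ are determined by the set-ups and sales up to period $t+L-1$, since older stock is never sold. This gives the look-ahead.

Step 2 is a dynamic program over $W$ periods. Its state records the age of each player's last set-up, capped at $L$. There are $(L+1)^m$ states with $2^m$ decisions each, and system (5) is solved by sorting the delivered costs. □

The same lemmas bound the length of a tâtonnement process when all data are known. Start with no set-ups. In each step, compute the completion and each player's best response, and let a player with the largest positive gain adopt the plan of her best response. Stop when no gain is positive. Each step takes polynomial time [3, Lemma 1 and Section 8.1].

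**Theorem 2** *On a thick instance in $\mathcal C(L,\beta)$, this process reaches a pNE in at most $16\beta L^3T$ steps, for any number of players.*

*Proof.* By Lemma 1, a step raises $\Psi$ by at least the gain of the moving player. If one of the cases of Lemma 3 applies, that gain exceeds $1/2$.

Otherwise every period is contested and every current set-up earns at least $1/2$. Every set-up of a best response $z$ earns at least its cost. By Lemmas 1 and 2, the step then raises $\Psi$ by at least $X(z)\ge1/(32L)$. Finally, $\Psi$ starts at 0 and never exceeds $T\beta L^2/2$. □

## 6 Lower Bounds

### 6.1 Thin markets

The presence of several players is not enough for Theorem 1. The following example also covers the monopolist.

**Proposition 3** *For every $m\ge1$, no equilibrium rule for the $m$-player instances in $\mathcal C(4,1)$ has finite look-ahead, even if the players are identical and their costs are constant over time.*

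*Proof.* Let $b_t=1$, $a_t=5-1/(10t)$, $C=1$, $H=2$ and $F=9/2$, with $T\ge2$. Stock of age two or more is never sold. Stock of age one costs 3. It is not sold in a period in which anyone sets up, because the price is then below 3.

A set-up earns less than 4 if it is in period $T$, or if anyone sets up in the next period. It earns less than $16/9+1$ if a rival sets up in the same period. Thus, in a pNE, all set-ups are at least two periods apart and none is in period $T$. A set-up in period $t$ therefore has a monopoly for two periods and earns

$$E_t=\tfrac14(a_t-1)^2+\tfrac14(a_{t+1}-3)^2.$$

This exceeds $9/2$ and is strictly increasing in $t$.

There is a set-up in period 1 or 2, since otherwise adding one in period 1 is profitable. A set-up in period $t\le T-2$ is followed by one in period $t+2$, since otherwise its owner gains by delaying it to $t+1$. So the set-ups occur in periods $T-1,T-3,\dots$, and period 1 has one exactly when $T$ is even. □

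### 6.2 Threshold networks

The remaining bounds use one construction. A *network* is a graph without isolated vertices, divided into layers $0,\dots,n$ of at most $\nu$ vertices each. Every edge $e$ joins two vertices in the same layer or in consecutive layers, and has a weight $\omega_e\in[1,\beta]$. Its *level* is the larger layer index of its ends. Let $\Omega_i$ be the total weight of the edges at vertex $i$.

Fix an integer $k\ge10$ such that each level has at most $k$ edges. Vertices take values $\xi_i\in\{0,1/k,\dots,1\}$. A *pinned* vertex has a prescribed value. A *free* vertex has a threshold $\theta_i\in[0,\Omega_i]$ and a *field*

$$g_i=\theta_i-\sum_{e=\{i,j\}}\omega_e\xi_j.$$

**Lemma 5** *For each network, one can build a thick instance in $\mathcal C(32k,\beta)$ with $2\nu+2$ players, in time polynomial in $k$ and the size of the network. Its periods form blocks $0,\dots,n$, each of length between $k+1$ and $2k+1$, and the following hold.*

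*(a) The pinned values of layer $j$ affect only the data of block $j$.*

*(b) In every pNE, the set-ups of block $j$ encode values for layer $j$. Pinned vertices have their prescribed values, and every free vertex satisfies*

$$g_i>\Omega_i/k\ \Rightarrow\ \xi_i=1,\qquad\qquad g_i<-\Omega_i/k\ \Rightarrow\ \xi_i=0.\tag{13}$$

*Proof.* Let $D=32k$.

*Periods.* Block $j$ starts with $k+1$ *quiet* periods labelled $0,\dots,k$, with $a_t=Dt+9$ and $w_t=1$. Then comes one *peak* for each edge $e$ of level $j$, with $a_t=Dt+D$ and $w_t=\omega_e$.

*Players.* Two *regular* players have $C_t=Dt+1$, $F_t=1$ and $H_t=2D$. They are viable in every period, and they never sell from stock.

Of the other players, $\nu$ handle the even layers and $\nu$ handle the odd layers, at most one vertex each per layer. Such a player has $C_t=Dt+9$ in quiet periods and at the peaks of edges incident with her vertices. At other peaks she has $C_t=a_t$. Her holding cost is $H_t=C_{t+1}-C_t+1>0$, increased by $D$ when $t+1$ begins a block of her parity. (The value of $H_T$ is irrelevant.)

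Stock that she carries into such a block is never sold, so her vertices give separate problems. Otherwise her delivered cost is $C_t$ plus the age of the stock. She can sell only at the peaks of her own edges.

*Margins.* Subtract $Dt$ from all prices and unit costs of period $t$. At most four players sell at a peak, so its price is at least $D/5>6k$. Suppose that the player of a vertex $i$ sets up in the block of its layer, at the quiet period labelled $\ell_i$. At the peak of an incident edge, her delivered cost is a constant minus $\ell_i$, and it is at most $4k+10\le5k$.

If both ends of $e=\{i,j\}$ set up in this way and both regular players set up at its peak, then all four sell. The price is the sum of $D$ and the four costs, divided by 5. Hence the margin of $i$ is

$$\mu_{i,e}+\tfrac15(4\ell_i-\ell_j)\tag{14}$$

for a constant $\mu_{i,e}$. This margin exceeds $k$ for all labels, and in particular $\mu_{i,e}>k$.

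*Set-up costs.* For a free vertex $i$, a set-up at label $\ell$ of its block costs

$$F_i(\ell)=1+\ell\Big(\sum_{e\ni i}\omega_e\mu_{i,e}-\frac{k\theta_i}5\Big)+\frac25\Omega_i\ell^2\ \ge1.\tag{15}$$

For a pinned vertex, the set-up at label $k\xi_i$ costs 1. All other set-ups of the non-regular players cost $\beta D^3$, which is more than any set-up can earn. The instance satisfies (A1)–(A3) with $L=D$. It is thick, and (a) holds.

*Equilibria.* In a pNE both regular players set up at every peak, and every vertex has a set-up in its block. Otherwise a set-up of cost 1 would bring an additional profit of more than $(k/2)^2$. No vertex has two set-ups in its block, since the earlier one would earn nothing. So we may define $\xi_i=\ell_i/k$.

Let a free vertex move her label by $\sigma=\pm1$ within $\{0,\dots,k\}$. With the rivals' sales fixed, each of her margins changes by $\sigma/2$. By (6), (14) and (15), her gain is

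$$\sum_{e=\{i,j\}}\omega_e\Big[\sigma\Big(\mu_{i,e}+\frac{4\ell_i-\ell_j}5\Big)+\frac14\Big]-F_i(\ell_i+\sigma)+F_i(\ell_i)=\frac{\sigma kg_i}5-\frac{3\Omega_i}{20}.$$

This is positive when $\sigma g_i>\Omega_i/k$, which proves (13). □

### 6.3 The length of the look-ahead

**Theorem 3** *Let $L\ge2000$ and $\beta\ge2$. Every equilibrium rule for the thick four-player instances in $\mathcal C(L,\beta)$ has look-ahead at least $2^{-14}L^2\ln\beta$. In particular, for $\beta\ge L\ge2000$, the least look-ahead of an equilibrium rule for the thick instances is $\Theta(L^2\log\beta)$.*

*Proof.* Let $k=\lfloor L/32\rfloor$ and $n=\lfloor(k/6)\ln\beta\rfloor$. Take the path $0,1,\dots,n$ with one vertex per layer. Give the edge $\{j-1,j\}$ the weight $\omega_j=(1+6/k)^j\le\beta$. Pin vertex 0 to 0, and pin vertex $n$ to either 0 or 1. The other vertices are free, with $\theta_i=\Omega_i/2$.

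For a free vertex, $\Omega_i<3\omega_i$. If $\xi_{i+1}=1$, then

$$g_i\le\tfrac12(\omega_i-\omega_{i+1})=-3\omega_i/k<-\Omega_i/k,$$

so $\xi_i=0$. If $\xi_{i+1}=0$, then $g_i\ge3\omega_i/k$, so $\xi_i=1$. Thus $\xi_n,\dots,\xi_1$ alternate in every pNE.

The two instances have the same data before block $n$, but no equilibrium of one agrees in block 1 with an equilibrium of the other. Hence the look-ahead exceeds $(n-2)k$. Our assumptions give $n-2\ge(k/12)\ln\beta$ and $k\ge L/33$, and the bound follows. Theorem 1 gives the matching upper bound. □

The equilibrium that proves existence in [3] cannot replace the one in Theorem 1.

**Proposition 4** *No rule with finite look-ahead returns a maximizer of the potential $\Psi$ on all thick four-player instances in $\mathcal C(320,1)$.*

*Proof.* Use a path of arbitrary length $n\ge2$, with $k=10$ and unit weights and thresholds. Pin vertex 0 to $1/2$ and vertex $n$ to either 0 or 1. A maximizer of $\Psi$ gives a pNE by Lemma 1, so it has the form found in Lemma 5.

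On profiles of that form, $\Psi$ is a quadratic function of the labels. By (4) and the envelope theorem, the derivative of $\psi_t$ with respect to $\ell_i$ at the peak of $e$ is $\omega_e$ times (14). Together with (15), this gives $\partial\Psi/\partial\ell_i=kg_i/5$. Hence

$$\Psi=\text{constant}-\frac{k^2}5\sum_{j=2}^n\big(\xi_{j-1}-\tfrac12\big)\big(\xi_j-\tfrac12\big).$$

At a maximum, $\xi_1,\dots,\xi_n$ alternate between 0 and 1. So the set-ups of block 1 depend on the data of block $n$. □

### 6.4 The running time

Algorithm 5.0.1 takes time exponential in $m$, whereas the process of Theorem 2 does not. We show that limited foresight accounts for a real difference in complexity.

We use the theorem of Valiant and Vazirani [14] in its usual 3-CNF form: if a polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

**Theorem 4** *Unless NP = RP, there is no algorithm that, for all $m$, $L$ and $\beta$, implements an equilibrium rule for the thick instances in $\mathcal C(L,\beta)$ with both of the following properties:*

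- *its look-ahead is polynomial in $m$, $L$ and $\beta$;*
- *its time per period is polynomial in $m$, $L$, $\beta$ and the length of the data revealed so far.*

*Proof.* Take a formula with $\kappa$ clauses. Form a graph whose vertex set $V$ consists of the pairs (clause, satisfying assignment of its variables). Join two vertices when they disagree on a variable. Each clause gives a clique of at most seven vertices. If the formula has a unique satisfying assignment, then exactly one independent set $S$ meets all $\kappa$ cliques. We show how to find $S$.

Let $B=8|V|+8$. Each layer $j<n$ of the network has the following free vertices: a *selector* $s_v$ and an *output* $o_v$ for each $v\in V$, an *alarm* $\alpha$, and a *flag* $f$. Layer $n$ has only outputs, which are pinned. We use the same symbol for a vertex and its value.

Let $o^+_v$ be the output in the next layer, and let $s^-_v$ be the selector in the previous layer (the term is absent in layer 0). The weights and thresholds are specified by the fields

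$$\begin{aligned}
g(s_v)&=B+5-B\alpha-4o_v-2o^+_v-14(B+6)\textstyle\sum_{u\sim v}s_u,\\
g(\alpha)&=B\kappa-1-B\textstyle\sum_vs_v-(4|V|+2)f,\\
g(f)&=4|V|+1-(4|V|+2)\alpha-4\textstyle\sum_vo_v,\\
g(o_v)&=7-4s_v-4f-2s^-_v.
\end{aligned}$$

The coefficients are symmetric and $0\le\theta_i\le\Omega_i$, so this is a network. Take $k\ge10$ larger than every $\Omega_i$ and than the number of edges of each level. By (13), a field of at least 1 forces the value 1, and a field of at most $-1$ forces the value 0. The parameters $k$, $m$, $L$ and $\beta$ are polynomial in $|V|$ and independent of $n$.

Call a layer *correct* if its outputs are 0 on $S$ and 1 elsewhere. We claim that, in a pNE, if layer $j+1$ is correct, then layer $j$ is correct and its selectors form the indicator vector of $S$.

First suppose that $\alpha=1$. Then $f=0$, and hence all $o_v=1$. For $v\notin S$ we get $g(s_v)\le-1$, so $s_v=0$. As $S$ is independent, for $v\in S$ we then get $g(s_v)=1$, so $s_v=1$. Thus $\sum_vs_v=\kappa$, which forces $\alpha=0$, a contradiction.

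Therefore $\alpha<1$, so $g(\alpha)<1$. This gives $B(\kappa-\sum_vs_v)<4|V|+4$, that is, $\sum_vs_v>\kappa-1/2$. A selector above $1/14$ forces all adjacent selectors to 0. So a clique has total value at most 1 if it contains such a selector, and at most $1/2$ otherwise. Hence every clique contains one.

These selectors form an independent set that meets every clique. By uniqueness it is $S$, and all other selectors are 0. For $v\in S$ we now have $g(s_v)\ge1$, so $s_v=1$. It follows in turn that $\alpha=0$, that $f=1$, and that the layer is correct. This proves the claim.

Let $\tau$ be the polynomial bound on the look-ahead, and take $n=\tau+2$. If layer $n$ is pinned correctly, then by induction block 0 encodes $S$ in every pNE. The rule's decisions in block 0 do not depend on the pinned values. So we may pin layer $n$ arbitrarily, run the rule through block 0, and read off $S$ in polynomial time. □

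## 7 Extension to Uncertain Data

Suppose that the instance, including $T$, is drawn from a finite set of scenarios. A strategy makes each period's decisions depend on what the player then knows about the scenario, but not on her rivals' actions. Players maximize expected utility. This is the adapted open-loop setting of Haurie, Zaccour and Smeers [9].

**Corollary 1** *Suppose that every scenario is a thick instance in $\mathcal C(L,\beta)$, and that all players learn the data at least $W+L$ periods in advance. Then following Algorithm 5.0.1 is a Nash equilibrium for every probability distribution on the scenarios. This remains true if the players hold different beliefs, or if some know the whole scenario in advance.*

*Proof.* Each player can run the algorithm with the information she has. By Theorem 1, the outcome is a pNE in each scenario. So no deviation gains in any scenario, and none gains in expectation. □

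Under these assumptions, a firm whose rivals follow the rule gains nothing from a longer forecast, even a perfect one.

## 8 Conclusions and open problems

In markets with room for two sellers, and under (A1)–(A3), the ULSG has an exact equilibrium that can be played with a forecast of bounded length. The firms need neither the distant data nor a probabilistic model of them. Table 1 collects the results.

| Instances in $\mathcal C(L,\beta)$ | Goal | Result |
|---|---|---|
| All ($L\ge4$, any $m$) | A pNE | No finite look-ahead |
| Thick ($L\ge320$, $m=4$) | A potential maximizer | No finite look-ahead |
| Thick (any $m$) | A pNE | Look-ahead $O(L^2\log(\beta L))$ suffices |
| Thick ($L\ge2000$, $\beta\ge2$, $m=4$) | A pNE | Look-ahead $\Omega(L^2\log\beta)$ is needed |
| Thick, all data known | A pNE | At most $16\beta L^3T$ tâtonnement steps |
| Thick, pseudo-polynomial look-ahead | A pNE | No pseudo-polynomial time unless NP = RP |

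Table 1: Look-ahead and computation in the ULSG.

Several questions remain. For bounded $\beta$, our upper and lower bounds differ by a factor of $\log L$. The lower bound also uses four players and costs that vary over time. A shorter look-ahead may suffice for a duopoly or for stationary costs.

Production capacities would require a new argument, because a rival at capacity cannot make the adjustment used in Lemma 1. Finally, our equilibria are open-loop, as in the main model of [3]. Whether subgame-perfect equilibria admit forecast horizons in thick markets is open.
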